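# How Many $\chi^2$-Statistics Does It Take to Identify a Participant in a Genome-Wide Association Study?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The allele frequencies of a study with $N$ participants reveal who took part once the number of released SNPs is of order $N$. We ask the same question about the $\chi^2$-statistics and $p$-values of a balanced case-control study. For independent SNPs not associated with the disease, we find the limiting power of the best attack based on the target's genotype. The critical number of SNPs is of order $N$ if the statistics are exact, $N^{5/2}$ if they are rounded, $N^{7/2}$ if they carry Laplace noise, and $N^4$ if they carry Gaussian or logistic noise, even of slowly vanishing variance. The fractional exponents come from counting lattice points in an ellipse. We also show where this protection ends. An attacker who knows the genotypes of $m\ge1$ other participants needs order $N^2/m$ rounded or noisy statistics, and linkage disequilibrium can raise the leakage from order $N^{-7/2}$ to order $N^{-2}$.

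## 1 Introduction

Homer et al. [10] showed in 2008 that a person's genotype, compared with published minor allele frequencies (MAFs), can reveal that the person took part in a genome-wide association study (GWAS). NIH then withdrew MAFs from open access, and $\chi^2$-statistics and $p$-values along with them. Uhler, Slavković and Fienberg [15] proposed differentially private versions of all three. They showed that Laplace noise of scale about $4/\epsilon$ protects one $\chi^2$-statistic, and their noise grows linearly with the number $M$ of released single nucleotide polymorphisms (SNPs). See [6, 18] for later work on private $\chi^2$-tests.

For MAFs the threat is well understood. Sankararaman et al. [14] found the power of the likelihood ratio attack, which becomes effective when $M$ is of the order of the sample size $N$; see also Jacobs et al. [12]. Dwork et al. [5] traced individuals from heavily perturbed frequencies with $M$ of order $N^2$. Azize and Basu [1] computed power curves for noisy means, Haghifam et al. [7] studied how much reference data the attacker needs, and Im et al. [11] attacked regression coefficients and their signs.

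All of these attacks use a signed statistic that each participant pulls in a known direction. A $\chi^2$-statistic has no sign, and its limiting null distribution does not depend on the allele frequency. Wang et al. [16] attacked published $p$-values and linkage coefficients empirically, by reconstructing frequencies from them, and Craig et al. [3] review the risks of various aggregate formats. We know of no result that determines how many $\chi^2$-statistics an attacker needs. The guarantee inherited from the underlying tables is that $o(N)$ of them are harmless. We prove the following.

- An exact $\chi^2$-statistic determines the pooled genotype counts with probability tending to one. Order $N$ exact statistics therefore suffice for an attack.
- The critical number is of order $N^{5/2}$ after rounding, $N^{7/2}$ after the Laplace noise that [15] prescribes for a *single* SNP, and $N^4$ after smooth noise. In each case we obtain the whole limiting power curve. The smooth noise may have scale as small as $N^{-1/2+\eta}$, so that asymptotically it costs nothing in utility.
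- Knowing $m$ other participants, with $1\le m\le N/8$, changes all three of these orders to $N^2/m$. For blocks of linked SNPs with Laplace noise, $N^{2-\eta}$ blocks are harmless.

These guarantees concern specified attackers and randomly sampled genotypes. They are weaker than differential privacy.

Several of our tools are classical. The lattice term in the distribution of Pearson's statistic goes back to Yarnold [17], and its Bessel expansion to work on the Gauss circle problem [8]. Lemma 3.1 is a form of the identity behind fingerprinting arguments [5]. Our main task is to find how the lattice term correlates with the random margins of the table, since this correlation is what the attacker sees.

Section 2 sets up the problem. Section 3 computes the leakage of the four release mechanisms, and Section 4 compares them. Section 5 treats better informed attackers and linked SNPs.

## 2 Main Definitions and Notation

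As in [15], there are $N=2n$ participants, of whom the first $n$ are cases and the rest controls. At one SNP their genotypes $X_1,\dots,X_N\in\{0,1,2\}$ are independent with distribution
$$p=(p_0,p_1,p_2)=\big((1-\theta)^2,\ 2\theta(1-\theta),\ \theta^2\big).$$
Different SNPs are independent. Their MAFs $\theta$ are drawn independently from a distribution $\nu$ with a density on $[0.05,0.5]$ and are known to the attacker. Computations at one SNP are conditional on $\theta$.

Let $A_g$ and $B_g$ count the cases and controls with genotype $g$. Put
$$S=A+B,\qquad D=A-B,\qquad q=S/N,\qquad W=\sqrt N\,(q-p).$$
The $\chi^2$-statistic of the $3\times2$ table is $T=\sum_gD_g^2/S_g$, with $0/0=0$. Its $p$-value $e^{-T/2}$ carries the same information.

**Definition 2.1.** We consider four mechanisms for releasing a value $Y$ at each SNP.

- **(E)** *Exact:* $Y=T$.
- **(R)** *Rounded:* $Y=c_j$ when $c_j\le T<c_{j+1}$. The thresholds $0=c_0<c_1<\cdots$ are fixed, $c_1$ is finite, and the gaps are bounded below. A finite list ends with $\infty$.
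- **(L)** *Laplace:* $Y$ is $T$ plus independent Laplace noise of fixed scale $b$.
- **(S)** *Smooth:* $Y=T+bZ$, where $Z$ is independent noise whose density satisfies $\kappa(u)\le Ce^{-|u|/C}$ and $|\kappa^{(j)}(u)|\le C_j(1+|u|)^j\kappa(u)$ for all $j$. Either $b$ is fixed, or $b\to0$ with $b\ge N^{-1/2+\eta}$ for some $\eta>0$.

Mechanism (R) includes $p$-values reported to a fixed number of significant digits. Mechanism (S) includes Gaussian and logistic noise.

**Definition 2.2.** An *attack* is a test that observes $(\theta,Y,G)$ at each of $M$ SNPs, where $G$ is the target's genotype. Under $H_0$, $G$ is an independent draw from $p$. Under $H_1$, $G=X_1$. The *optimal power* is the largest power of a test of level $\alpha\in(0,1)$.

**Definition 2.3.** The likelihood ratio at one SNP is $\ell(G,Y)$, where $\ell(g,Y)=\Pr(X_1=g\mid Y)/p_g$. The *leakage* and its average are
$$I_N=\sum_gp_g\,\mathbb E\big(\ell(g,Y)-1\big)^2,\qquad \bar I_N=\int I_N\,d\nu .$$
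The KL divergence of $H_1$ from $H_0$ is at most $M\bar I_N$.

For (R), (L) and (S), let $h_y(x)$ be the density of $Y$ at $y$ given $T=x$. In case (R), integrals over $y$ are sums. Let $\bar T$ have the $\chi^2_2$ density $\psi(x)=\frac12e^{-x/2}$, and let $\bar Y$ be the output of the mechanism on input $\bar T$. We write
$$f(y)=\mathbb E\,h_y(T),\qquad \bar f(y)=\mathbb E\,h_y(\bar T),\qquad \Delta_g(y)=\mathbb E[W_g\,h_y(T)].$$
For (L) with $b=4/\epsilon$, $\bar f$ is the density derived in [15].

The symbol $\tilde O$ hides powers of $\log N$. A quantity is *negligible* if it is $O(N^{-a})$ for every $a$, and $\approx$ denotes equality up to a negligible term. Estimates are uniform in $\theta$, except in Section 3.2. By Hoeffding's inequality, the event $\mathcal E=\{|W|\le\log N\}$ fails with negligible probability.

## 3 Leakage of Released $\chi^2$-Statistics

### 3.1 Reduction to the Margins

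The attacker learns about a participant only through what $Y$ says about the margins $S$.

**Lemma 3.1.** *For each mechanism, $\ell(g,Y)=1+\mathbb E[W_g\mid Y]/(p_g\sqrt N)$. Consequently*
$$I_N=\frac1N\sum_g\frac{\mathbb E\big[\mathbb E(W_g\mid Y)^2\big]}{p_g}\le\frac2N.\tag{1}$$

*Proof.* Given the table and $Y$, the event $X_1=g$ has probability $A_g/n=q_g+D_g/N$. Exchanging cases and controls preserves $T$ and the distribution of the data, but changes the sign of $D$. Hence $\mathbb E[D_g\mid Y]=0$, which gives both identities. The bound follows from $\mathbb EW_g^2=p_g(1-p_g)$. ∎

**Lemma 3.2.** *If $\bar I_N\ge cN^{-4}$ for some $c>0$ and $M\bar I_N\to\lambda\in[0,\infty]$, then the optimal power tends to $\Phi(\sqrt\lambda-z_\alpha)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$.*

*Proof.* Let $0<\lambda<\infty$, and let $1+\xi_j$ be the likelihood ratio at SNP $j$. Under $H_0$ the $\xi_j$ are i.i.d. with mean $0$ and variance $\bar I_N$. Lemma 3.1 and Jensen's inequality give $\mathbb E\xi_j^{10}=O(N^{-5})$. Since $M=O(N^4)$, Lyapunov's condition holds. Thus $\sum\xi_j\Rightarrow\mathcal N(0,\lambda)$, while $\sum\xi_j^2\to\lambda$ and $\max|\xi_j|\to0$ in probability.

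The log-likelihood ratio therefore tends to $\mathcal N(-\lambda/2,\lambda)$ under $H_0$ and, by Le Cam's third lemma, to $\mathcal N(\lambda/2,\lambda)$ under $H_1$. The Neyman–Pearson lemma gives the claim. The cases $\lambda=0$ and $\lambda=\infty$ follow because the optimal power is monotone in $M$. ∎

### 3.2 Release of Exact Statistics

The denominator of the fraction $T$ is nearly $S_0S_1S_2$, and this product usually identifies $S$.

**Theorem 3.3.** *Let $\theta\notin\{1/3,1/2\}$. There is a function of $T$ that equals $S$ with probability tending to one. Under (E), $NI_N\to2$.*

*Proof.* The $p_g$ are distinct. Fix $w$, and let $\mathcal B$ be the set of margins with $|W|\le w$. Constants may depend on $w$ and $\theta$. Each value of $S$, and each value of a pair $(A_g,B_g)$, has probability $O(1/N)$.

*Step 1: there is little cancellation in $T$.* Consider a square of side $O(\sqrt N)$ inside $[cN,N]^2$. The number of its integer points with greatest common divisor in $(r,\sqrt N]$ is at most $\sum_{d>r}O(N/d^2)=O(N/r)$. A point with greatest common divisor $d>\sqrt N$ has the form $d(a,a')$ with $a\le\sqrt N$, and $a'/a$ lies in a fixed interval of length $O(N^{-1/2})$. Given $a$, there are $O(1)$ choices of $a'$ and $O(\sqrt N/a)$ choices of $d$. So there are $O(\sqrt N\log N)$ such points.

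It follows that $\gcd(S_g,S_{g'})$ for $g\ne g'$ and $\gcd(D_g,S_g)\le2\gcd(A_g,B_g)$ are bounded in probability. Write $T=U/\Pi$ with $\Pi=S_0S_1S_2$. Then
$$\gcd(U,S_0)=\gcd(D_0^2S_1S_2,S_0)\le\gcd(D_0,S_0)^2\gcd(S_1,S_0)\gcd(S_2,S_0),$$
and likewise for $S_1$ and $S_2$. Hence $\gcd(U,\Pi)$ is bounded in probability.

*Step 2: few margins share a product.* Suppose that $S$ and $S+e\ne S$ lie in $\mathcal B$ and have the same product. With $x=S+e/2$, this says
$$e_0x_1x_2+e_1x_0x_2+e_2x_0x_1+\tfrac14e_0e_1e_2=0,\qquad e_0+e_1+e_2=0.\tag{2}$$
If $e_0=0$, then $x_1=x_2$, which is impossible for large $N$. By symmetry, $e_0e_1e_2\neq0$. Dividing (2) by $x_0x_1x_2/N$ and using $|e|=O(\sqrt N)$ gives
$$e_1(p_1^{-1}-p_0^{-1})+e_2(p_2^{-1}-p_0^{-1})=O(1).$$
So there are only $O(\sqrt N)$ possible vectors $e$.

Fix one of them. On the plane $\sum x_g=N$, equation (2) reads
$$2(e_0x_1x_2+e_1x_0x_2+e_2x_0x_1)+t(x_0+x_1+x_2)^2=0,\qquad t=\frac{e_0e_1e_2}{2N^2}.$$
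This quadratic form has determinant $2e_0e_1e_2+O(|t||e|^2)=e_0e_1e_2(2+O(1/N))\ne0$. Thus $S$ lies on a nondegenerate conic. Jarník's theorem [13] states that a strictly convex plane arc of length $L\ge1$ contains $O(L^{2/3})$ integer points, so the conic contains $O(N^{1/3})$ points of $\mathcal B$. In total, $O(N^{5/6})$ points of $\mathcal B$ share their product with another. They have probability $O(N^{-1/6})$.

*Step 3: recovery.* Let $\mathcal F$ be the event that $S\in\mathcal B$, that no other point of $\mathcal B$ has the same product, and that $\gcd(U,\Pi)\le r$. Two tables in $\mathcal F$ with the same $T$ have the same reduced denominator, so $\Pi/d=\Pi'/d'$ with integers $d,d'\le r$. Since $\Pi/\Pi'=1+O(N^{-1/2})$, for large $N$ we get $d=d'$ and then $S=S'$.

Hence some function $\hat W$ of $T$, with $|\hat W|\le w$, equals $W$ on $\mathcal F$. It satisfies
$$\mathbb E|W-\hat W|^2\le4\,\mathbb E\big[|W|^2;|W|>w\big]+4w^2\Pr(S\in\mathcal B,\ \mathcal F^c).$$
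Let $N$, then $r$, then $w$ tend to infinity. Then $\Pr(\mathcal F)\to1$, so the posterior mode of $S$ given $T$ is correct with probability tending to one. Also $\mathbb E|W-\mathbb E(W\mid T)|^2\to0$, and (1) gives $NI_N\to2$. ∎

### 3.3 The Distribution of the Statistic Given the Margins

Fix $S$ in $\mathcal E$ and put $z_g=D_g/\sqrt{S_g}$, so that $T=|z|^2$. As $(A_1,A_2)$ ranges over $\mathbb Z^2$, the vector $z$ ranges over a translated lattice $\Lambda_S$ in the plane $\sum_g\sqrt{q_g}\,z_g=0$. Its cells have diameter $O(N^{-1/2})$ and area $v_S=4\sqrt{N/(S_0S_1S_2)}$. With $\varphi$ the standard Gaussian density on this plane, define
$$\Sigma_S[F]=v_S\sum_{z\in\Lambda_S}\varphi(z)F(z).$$
Inside $\Sigma_S$, a function $h$ of one variable stands for $h(|z|^2)$.

We identify $k\in\mathbb Z^2$ with $(0,k_1,k_2)$. Let $\sigma_k(q)$ be the standard deviation of $k_X$ when $X\sim q$, and put $\omega_k=\pi\sqrt N\sigma_k(q)$. Note that $\sigma_k(q)\asymp|k|$.

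**Lemma 3.4.** *Let $P_q(z)=\frac14-\sum_g(z_g^4-6z_g^2+3)/(12q_g)$. Uniformly on $\mathcal E$ and over functions $0\le h\le N$,*
$$\mathbb E[h(T)\mid S]\approx\big(1+\tilde O(N^{-2})\big)\Sigma_S[h]+N^{-1}\Sigma_S[P_qh].\tag{3}$$
*With $R(q)=\sum_g1/q_g$ and $L(x)=1-x+x^2/8$, the average of $P_q$ over the circle $|z|^2=x$ is*
$$\bar P_q(x)=-\tfrac14R(q)L(x)+\tfrac1{32}(5x^2-24x+8).\tag{4}$$
*There are vectors $\zeta_k$ of length $\omega_k$ such that*
$$\Sigma_S[F]=\sum_{k\in\mathbb Z^2}(-1)^{k\cdot S}\int\varphi(z)F(z)e^{i\zeta_k\cdot z}\,dz\tag{5}$$
*whenever $F$ is continuous, of polynomial growth, and the series converges absolutely. For $F=h(|z|^2)$, the integral equals $H(\omega_k)$, where $H(\omega)=\int_0^\infty h(x)\psi(x)J_0(\omega\sqrt x)\,dx$.*

*Proof.* Given $S$, the table has probability $\prod_g\binom{S_g}{A_g}\big/\binom Nn$. For $|z|\le\log N$, Stirling's formula gives
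$$\binom{S_g}{A_g}=2^{S_g}\sqrt{\frac2{\pi S_g}}\exp\Big(-\frac{z_g^2}2-\frac{z_g^4-6z_g^2+3}{12S_g}+\tilde O(N^{-2})\Big).$$
The same formula applies to $\binom Nn$, so the probability is $v_S\varphi(z)(1+P_q(z)/N+\tilde O(N^{-2}))$. The points with $|z|>\log N$ contribute negligibly to both sides of (3). For the left side this is Hoeffding's inequality for sampling without replacement.

On the circle, $z_g^2$ has mean $(1-q_g)x/2$ and $z_g^4$ has mean $3(1-q_g)^2x^2/8$. This gives (4).

Formula (5) is Poisson summation in $(A_1,A_2)$. Indeed, $2\pi k\cdot A=\pi k\cdot S+\zeta_k\cdot z$, where $\zeta_k$ is the projection of $(\pi k_g\sqrt{S_g})_g$ onto the plane, and this projection has length $\omega_k$. Polar coordinates give the last statement. ∎

The next lemma turns pointwise expansions into a value for the leakage.

**Lemma 3.5.** *Let $r_N\ge N^{-2}$, and let $u_g$ be functions, possibly depending on $N$, with $\mathbb Eu_g(\bar Y)^4=O(1)$. Suppose that, uniformly for $|y|\le\log^3N$,*
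$$f(y)\approx(1+o(1))\bar f(y),\qquad\Delta_g(y)\approx r_Np_g\big(u_g(y)+o(1)\big)\bar f(y).$$
*Then $I_N=N^{-1}r_N^2\big(\sum_gp_g\mathbb Eu_g(\bar Y)^2+o(1)\big)$.*

*Proof.* By (1), $I_N=N^{-1}\sum_gp_g^{-1}\int\Delta_g^2/f$. The set where $|y|>\log^3N$ or $\bar f(y)<N^{-10}$ has probability $O(N^{-9})$ under both $f$ and $\bar f$. It contributes $O(N^{-9})$ to $I_N$, because $\ell$ is bounded, and $o(1)$ to $\mathbb Eu_g(\bar Y)^2$. Off this set, the negligible terms are absorbed into the $o(1)$ terms. ∎

When we compute $\Delta_g$, terms of $\mathbb E[h_y(T)\mid S]$ that do not depend on $S$ drop out, since $\mathbb E[W_g1_{\mathcal E}]\approx0$.

### 3.4 Release with Smooth Noise

**Theorem 3.6.** *Under (S), uniformly in $\theta$,*
$$N^4I_N\to\frac\rho{16}\Big(\sum_gp_g^{-3}-\Big(\sum_gp_g^{-1}\Big)^2\Big)>0.$$
*Here $\rho=\mathbb E\big[\mathbb E(L(\bar T)\mid\bar Y)^2\big]\in(0,1]$ if $b$ is fixed, and $\rho=1$ if $b\to0$.*

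*Proof.* By the assumptions on $\kappa$, the $z$-derivatives of order $j$ of $\varphi h_y$ and $\varphi P_qh_y$ have $L^1$-norm $\tilde O(b^{-j})\bar f(y)$, up to a negligible contribution from the region where $|z|>\log N$ or $|y-|z|^2|>b\log^2N$. Since $\bar f\le1/2$, the term of (5) with index $k\ne0$ is $\tilde O((b\sqrt N|k|)^{-j})$ for every $j$. The sum of these terms is negligible, so
$$\mathbb E[h_y(T)\mid S]\approx\big(1+\tilde O(N^{-2})\big)\bar f(y)+N^{-1}\int h_y\psi\bar P_q .$$
On $\mathcal E$ we have $R(q)=R(p)-N^{-1/2}\sum_gW_g/p_g^2+\tilde O(N^{-1})$. Therefore
$$\mathbb E[W_gR(q)1_{\mathcal E}]=-N^{-1/2}p_g\big(p_g^{-2}-R(p)\big)+\tilde O(N^{-1}).$$
By (4), Lemma 3.5 applies with
$$r_N=N^{-3/2},\qquad u_g(y)=\tfrac14\big(p_g^{-2}-R(p)\big)\,\mathbb E[L(\bar T)\mid\bar Y=y].$$
This gives the formula. Its second factor is the variance of $p_X^{-2}$, which is positive because $p$ is never uniform.

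Finally, $\mathbb EL(\bar T)^2=1$, and $L(\bar Y)\to L(\bar T)$ in $L^2$ as $b\to0$. For fixed $b$, $\rho=0$ would mean that the convolution of $L\psi$ with the noise density vanishes. This is impossible, since the Fourier transform of $L\psi$ is a nonzero rational function and that of the noise is nonzero near the origin. ∎

### 3.5 Release with Laplace Noise or Rounding

When $h_y$ has a corner or a jump, the terms of (5) with $k\ne0$ dominate the leakage. Put
$$\mathcal J_s(x;\omega)=(2\sqrt x/\omega)^sJ_s(\omega\sqrt x).$$
For $s\ge1$ we have $\partial_x\mathcal J_s=\mathcal J_{s-1}$ and $\mathcal J_s(0;\omega)=0$. The standard Bessel asymptotics give, for all $x,\omega>0$,
$$\mathcal J_s(x;\omega)=2^s\sqrt{\frac2\pi}\,\frac{x^{s/2-1/4}}{\omega^{s+1/2}}\cos\Big(\omega\sqrt x-\frac{(2s+1)\pi}4\Big)+O\Big(\frac{x^{s/2-3/4}}{\omega^{s+3/2}}\Big).\tag{6}$$
We need to average the following sums over the margins:
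$$Z_s(x)=1_{\mathcal E}\sum_{0<|k|\le K}(-1)^{k\cdot S}\mathcal J_s(x;\omega_k),\qquad K=N^{0.3}.$$
For $k\neq0$ write $\sigma_k=\sigma_k(p)$ and $\bar k=\sum_gp_gk_g$, and define
$$a_k(g)=\frac{(k_g-\bar k)^2-\sigma_k^2}{2\sigma_k},\qquad\tau_k^2=\sum_gp_ga_k(g)^2,$$
$$\Theta_{s,g}(x)=\sum_{l\in\mathbb Z^2\setminus\{0\}}\frac{a_l(g)}{\sigma_l^{s+1/2}}\,e^{-2\pi^2x\tau_l^2}\sin\Big(2\pi\sigma_l\sqrt{Nx}-\frac{(2s+1)\pi}4\Big),$$
$$\Theta^*(x)=\sum_{l\in\mathbb Z^2\setminus\{0\}}\sigma_l^{-3/2}e^{-2\pi^2x\tau_l^2}\cos\Big(2\pi\sigma_l\sqrt{Nx}-\frac{3\pi}4\Big).$$

**Lemma 3.7.** *Let $s\in\{1,2\}$ and $x>0$. In statements about $s=1$ or $\Theta^*$, assume that $x$ is bounded away from $0$.*

*(a) The series for $\sqrt x\,\Theta_{s,g}(x)$ and $\Theta^*(x)$ are dominated termwise by a summable series independent of $N$, $x$ and $\theta$.*

*(b) If $x$ changes by at most $\delta=N^{-0.78}$, then $\Theta_{1,g}$ and $\Theta^*$ change by $O(N^{-0.14})$.*

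*(c) For $x\le2\log^3N$,*
$$\mathbb E[W_gZ_s(x)]=-2\pi^{-s}p_gN^{-(2s+1)/4}\big(x^{(2s+1)/4}\Theta_{s,g}(x)+\tilde O(N^{-0.05})\big),$$
$$\mathbb EZ_1(x)=\pi^{-2}N^{-3/4}\big(x^{1/4}\Theta^*(x)+\tilde O(N^{-0.05})\big).$$

*Proof.* (a) Since $|a_l(g)|\le C\tau_l$, the terms for $s=2$ are $O(|l|^{-5/2})$.

For the other two series, let $d(l)=\min_{g\ne g'}|l_g-l_{g'}|$. Two of the three numbers $l_g-\bar l$ have the same sign, so the largest and smallest of the $|l_g-\bar l|$ differ by at least $d(l)$. The largest is at least $\sigma_l$. Hence $\max a_l-\min a_l\ge d(l)/2$, and $\tau_l\ge c\,d(l)$. The terms are therefore $O(|l|^{-3/2}e^{-c'd(l)^2})$. The sum of $e^{-c'd(l)^2}$ over $|l|_\infty=r$ is bounded in $r$. This proves (a), and shows that in all three series the tail $|l|>K/2$ is $O(K^{-1/2})$.

(b) The same bounds show that the change is $O\big(\sum_rr^{-3/2}\min(1,\delta\sqrt N\,r)\big)=O(N^{-0.14})$.

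(c) On $\mathcal E$, a Taylor expansion of $\sigma_k(q)$ gives $\omega_k=\pi\sqrt N\sigma_k(1+\tilde O(N^{-1/2}))$ and
$$\omega_k\sqrt x=\pi\sigma_k\sqrt{Nx}+u\cdot W+\tilde O(|k|/\sqrt N),\qquad u=\pi\sqrt x\,a_k .$$
Here $u\cdot W=N^{-1/2}\sum_iu(X_i)$, and $u(X)$ has mean $0$ and standard deviation $v=\pi\sqrt x\,\tau_k=\tilde O(N^{0.3})$. Let $\beta(X)=(-1)^{k_X}e^{iu(X)/\sqrt N}$. By independence,
$$\mathbb E\big[(-1)^{k\cdot S}e^{iu\cdot W}\big]=(\mathbb E\beta)^N,$$
$$\mathbb E\big[W_g(-1)^{k\cdot S}e^{iu\cdot W}\big]=\sqrt N\,\mathbb E\big[(1_{X=g}-p_g)\beta\big]\,(\mathbb E\beta)^{N-1}.$$
If $k$ has an odd coordinate, then $|\mathbb E\beta|\le1-c$ and both expressions are negligible. If $k=2l$, then
$$\mathbb E\beta=\exp\Big(-\frac{v^2}{2N}+O\Big(\frac{v^3}{N^{3/2}}\Big)\Big),\qquad\sqrt N\,\mathbb E\big[(1_{X=g}-p_g)\beta\big]=ip_gu(g)+O\Big(\frac{v^2}{\sqrt N}\Big).$$
As $v=o(\sqrt N)$, the two expressions are then $e^{-v^2/2}+O(N^{-1/2})$ and $ip_gu(g)e^{-v^2/2}+O(N^{-1/2})$.

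Insert these into (6), using $\sigma_{2l}=2\sigma_l$ and $a_{2l}=2a_l$. The main terms are those of the stated series with $|l|\le K/2$. The errors add up to
$$\tilde O\Big(\sum_{0<|k|\le K}(\sqrt N|k|)^{-s-1/2}\frac{|k|}{\sqrt N}\Big)=\tilde O\big(N^{-(2s+1)/4}K^{3/2}N^{-1/2}\big),$$
and $K^{3/2}N^{-1/2}=N^{-0.05}$. The tail bound in (a) completes the proof. ∎

We will use one more fact. We have
$$\sigma_l^2=p_0p_1l_1^2+p_0p_2l_2^2+p_1p_2(l_1-l_2)^2,$$
and the three products $p_gp_{g'}$ are linearly independent polynomials in $\theta$. Thus
$$\sigma_l\equiv\sigma_{l'}\text{ as functions of }\theta\quad\text{only if}\quad l'=\pm l.\tag{7}$$

**Theorem 3.8.** *Under (L), $N^{7/2}I_N$ is bounded uniformly in $\theta$. For all but countably many $\theta$,*
$$N^{7/2}I_N\to\frac1{(\pi b)^4}\sum_{l\ne0}\frac{\tau_l^2}{\sigma_l^5}\int_0^\infty\frac{y^{5/2}e^{-(1+4\pi^2\tau_l^2)y}}{\bar f(y)}\,dy\in(0,\infty).$$

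*Proof.* Let $|y|\le\log^3N$ and $F=h_y\psi$. Away from $y$ we have $|F'''|\le CF$. If $y>0$, then $F'$ jumps by $-\psi(y)/b^2$ at $y$, $F''$ jumps by $O(\psi(y))$, and $\psi(y)\le C\bar f(y)$. By (6), $|\mathcal J_3(x;\omega)|\le C(1+x)^{5/4}\omega^{-7/2}$ for $\omega\ge1$. Three integrations by parts give
$$H(\omega)=-b^{-2}\psi(y)\mathcal J_2(y;\omega)1_{y>0}+\omega^{-7/2}\big(\tilde O(\bar f(y))+\text{negligible}\big).$$
Hence (5) converges absolutely. Bounding the terms with $|k|>K$ by (6), we obtain on $\mathcal E$
$$\Sigma_S[h_y]\approx\bar f(y)-b^{-2}\psi(y)Z_2(y)1_{y>0}+\tilde O(N^{-5/4}K^{-1/2})\bar f(y).$$

Next, the gradient of $\varphi P_qh_y$ is at most $C(1+|z|)^5\varphi h_y$, and $\varphi h_y$ varies by a bounded factor over each lattice cell in $|z|\le\log N$. Comparing the sum with the integral, and then $q$ with $p$, gives
$$\Sigma_S[P_qh_y]\approx\int h_y\psi\bar P_p+\tilde O(N^{-1/2})\bar f(y).$$
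The integral does not depend on $S$. By (3) and Lemma 3.7(c), Lemma 3.5 applies with
$$r_N=N^{-5/4},\qquad u_g(y)=\frac{y^{5/4}e^{-y/2}\,\Theta_{2,g}(y)}{(\pi b)^2\,\bar f(y)}\,1_{y>0}=O(|y|^{3/4}).$$
Therefore
$$N^{7/2}I_N=\frac1{(\pi b)^4}\int_0^\infty\frac{y^{5/2}e^{-y}}{\bar f(y)}\sum_gp_g\Theta_{2,g}(y)^2\,dy+o(1),$$
which is bounded.

By Lemma 3.7(a), we may expand the square and take limits term by term. By (7), outside a countable set of $\theta$, the equality $\sigma_l=\sigma_{l'}$ forces $l'=\pm l$. The Riemann–Lebesgue lemma in the variable $\sqrt y$ removes all other pairs and replaces $\sin^2$ by $1/2$. This gives the stated limit, which is positive since $\tau_l>0$ whenever $d(l)>0$. ∎

The estimates are uniform for $b$ in compact subsets of $(0,\infty)$. The scale $4N/((N+2)\epsilon)$ of [15] therefore gives the same limit, with $b=4/\epsilon$.

**Theorem 3.9.** *Under (R), put $V_g(c)=c^{3/4}e^{-c/2}\Theta_{1,g}(c)$ and $V_g(0)=V_g(\infty)=0$. Uniformly in $\theta$,*
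$$N^{5/2}I_N=\frac1{\pi^2}\sum_j\sum_gp_g\frac{\big(V_g(c_j)-V_g(c_{j+1})\big)^2}{e^{-c_j/2}-e^{-c_{j+1}/2}}+o(1).\tag{8}$$
*The right side is bounded, and $N^{5/2}\bar I_N$ converges to a positive limit.*

*Proof.* The Poisson series of an indicator need not converge absolutely, so we first smooth it. Let $c_1\le c\le\log^3N$ and $\delta=N^{-0.78}$. Take probability densities $\chi^+$ on $[c-\delta,c]$ and $\chi^-$ on $[c,c+\delta]$, both rescaled from one smooth bump function. Set $h^\pm(x)=\int1_{x\ge t}\,\chi^\pm(t)\,dt$, so that $h^-\le1_{[c,\infty)}\le h^+$.

For $h^\pm$, repeated integration by parts gives $H(\omega)=O((\delta\omega)^{-j})$ for every $j$. Since $\delta\sqrt NK=N^{0.02}$, the terms of (5) with $|k|>K$ have a negligible sum. For the other terms, two integrations by parts give
$$\int_t^\infty\psi(x)J_0(\omega\sqrt x)\,dx=-\psi(t)\mathcal J_1(t;\omega)+\tilde O(\omega^{-5/2})e^{-c/2}.$$
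By (6), $Z_1(t)=\tilde O(N^{-3/4}K^{1/2})=o(1)$. Thus (3) yields, on $\mathcal E$,
$$\mathbb E[h^\pm(T)\mid S]\approx\int h^\pm\psi-\int\chi^\pm(t)\psi(t)Z_1(t)\,dt+\tilde O(N^{-1})e^{-c/2}.\tag{9}$$

Take expectations in (9) and apply Lemma 3.7(b) and (c). We find
$$\Pr(T\ge c)\approx(1+o(1))e^{-c/2},\qquad\mathbb E[h^+(T)-h^-(T)]\approx\tilde O(\delta)e^{-c/2}.$$
Since $|W_g|\le\log N$ on $\mathcal E$, the second estimate lets us replace $1_{T\ge c}$ by $h^+(T)$ in $\mathbb E[W_g1_{T\ge c}]$ at a cost of $\tilde O(\delta)e^{-c/2}$. Multiplying (9) by $W_g$ and applying Lemma 3.7 again gives
$$\mathbb E[W_g1_{T\ge c}]\approx\pi^{-1}p_gN^{-3/4}V_g(c)+\tilde O(\delta)e^{-c/2}.$$
This formula and the one for $\Pr(T\ge c)$ hold trivially for $c=0$ and for $c>\log^3N$.

Now take differences between consecutive thresholds. We have $\delta=N^{-3/4}N^{-0.03}$, and $\bar f(c_j)\asymp e^{-c_j/2}$ because the gaps are bounded below. Lemma 3.5 with $r_N=N^{-3/4}$ gives (8). The $j$-th term of (8) is $O((1+c_j)^{1/2}e^{-c_j/2})$, so the sum is bounded.

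It remains to integrate over $\theta$. Expanding the squares in (8) gives a dominated series. In each term, $N$ appears only through a sine or cosine of
$$2\pi\sqrt N\,\big(\sigma_l\sqrt c\pm\sigma_{l'}\sqrt{c'}\big),$$
where $c$ and $c'$ are thresholds. The function in parentheses is analytic for $\theta\in(0,1)$ and tends to $0$ as $\theta\to0$. So it is either identically zero or nonconstant. In the first case the term does not depend on $N$. In the second, the image of $\nu$ under this function has a density, and the integral of the term tends to $0$ by the Riemann–Lebesgue lemma. Hence $N^{5/2}\bar I_N$ converges.

Every $j$ contributes a nonnegative amount to the limit. By (7), $j=0$ contributes
$$\frac{c_1^{3/2}e^{-c_1}}{\pi^2(1-e^{-c_1/2})}\int\sum_{l\ne0}\frac{\tau_l^2}{\sigma_l^3}\,e^{-4\pi^2c_1\tau_l^2}\,d\nu>0.\qquad∎$$

We can now state the main result.

**Theorem 3.10.** *Let $\gamma=1,\ 5/2,\ 7/2,\ 4$ for the mechanisms (E), (R), (L), (S), respectively. The limit $C_*=\lim N^\gamma\bar I_N$ exists and lies in $(0,\infty)$. If $M/N^\gamma\to\mu\in[0,\infty]$, then the optimal power at level $\alpha$ tends to*
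$$\Phi\big(\sqrt{C_*\mu}-z_\alpha\big).$$

*Proof.* The first statement follows from Theorems 3.3, 3.6, 3.8 and 3.9, with dominated convergence for (E) and (L). The second follows from Lemma 3.2. ∎

## 4 Evaluation of the Release Mechanisms

Table 1 summarizes what the optimal attacker uses in each case.

**Table 1.** Number of independent null SNPs needed to detect a participant.

| Release | Critical order of $M$ | Source of the leakage |
|---|---|---|
| Exact | $N$ | denominator of $T$ |
| Rounded | $N^{5/2}$ | lattice points near a rounding threshold |
| Laplace noise | $N^{7/2}$ | lattice points near the corner of the noise density |
| Smooth noise | $N^4$ | $1/N$ correction to the $\chi^2_2$ distribution |

For a sense of scale, take $N=800$ and $\theta=0.25$, values used in the simulations of [15]. Power $1/2$ at level $0.05$ corresponds to $MI_N=2.71$. The leading term of Theorem 3.3 puts this at about $1{,}100$ exact statistics. The constant of Theorem 3.6 with $\rho=1$ is about $231$, which gives about $4.8\times10^9$ smoothed statistics. These figures evaluate the limiting formulas and are not finite-sample guarantees.

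The Laplace mechanism can be improved at no asymptotic cost. Add a second, Gaussian noise of scale $N^{-1/2+\eta}$, with $0<\eta<1/2$. The result is a post-processing of (L), so it keeps the differential privacy guarantee of [15] for each SNP. Its limiting distribution is unchanged. It is also a post-processing of (S), so its leakage is $O(N^{-4})$.

A moderate number of associated SNPs does not affect Theorem 3.10. Suppose the target has the disease, so that under $H_0$ the genotype is drawn from the case distribution. Releasing the entire table of any SNP then has leakage at most $2/n$. Adding $o(N)$ independent SNPs with arbitrary effects adds $o(1)$ to the KL divergence and leaves the limiting power unchanged.

The exponent $4$ is specific to additive noise. The proof of Lemma 3.1 applies to any randomized function of $(S,T)$. The randomized $p$-value of the exact conditional test is independent of $S$, so its leakage is zero.

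## 5 Extended Work: Informed Attackers and Linkage Disequilibrium

### 5.1 Attackers Who Know Other Participants

Differential privacy guards against an attacker who knows all the other participants, whereas the attacker of Definition 2.2 knows none. Suppose now that the attacker also knows the genotypes and disease status of a set $\mathcal K\subset\{2,\dots,N\}$ of $m$ participants. The case $m=1$ occurs when the attacker took part in the study.

**Theorem 5.1.** *Let $1\le m\le N/8$. Under (R), (L) or (S), the optimal power tends to $1$ if $Mm/N^2\to\infty$, and to $\alpha$ if $Mm/N^2\to0$.*

*Proof.* We first construct an attack. Let $\Gamma(g,g')=1_{g=g'}/p_g-1$, and let $s_i=1$ for cases and $s_i=-1$ for controls. Take $c=c_1$ under (R) and $c=1$ otherwise. At each SNP compute
$$U=\big(1_{Y\ge c}-\Pr(Y\ge c)\big)\sum_{i\in\mathcal K}s_i\Gamma(G,X_i).$$
The terms $\Gamma(G,X_i)$ are orthogonal with second moment $2$. So $\mathbb EU^2\le2m$ under both hypotheses, and $\mathbb EU=0$ under $H_0$.

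Put $u=(A-np)/\sqrt n$, $v=(B-np)/\sqrt n$ and $\langle u,v\rangle=\sum_gu_gv_g/p_g$. Given the table, $\Gamma(X_1,X_i)$ has mean $\langle u,v\rangle/n$ if $i$ is a control. If $i$ is another case, it has mean
$$\frac1{n-1}\Big(\langle u,u\rangle-\frac1n\sum_{j\le n}\Gamma(X_j,X_j)\Big),$$
and the average in parentheses tends to $2$ in $L^1$.

The vectors $u$ and $v$ converge, with all moments, to independent standard Gaussian vectors in a plane, and $T$ converges jointly to $\bar T=\langle u-v,u-v\rangle/2$. In the limit, both $-\langle u,v\rangle$ and $\langle u,u\rangle-2$ have conditional mean $\bar T/2-1$ given $u-v$. Hence under $H_1$,
$$\mathbb EU=\frac mN\big(\operatorname{Cov}(1_{\bar Y\ge c},\bar T)+o(1)\big),$$
where we read $\bar Y$ as $\bar T$ if $b\to0$. The covariance is positive, because $\Pr(\bar Y\ge c\mid\bar T)$ is nondecreasing and not constant. By Chebyshev's inequality, the sum of $U$ over the SNPs separates the hypotheses when $Mm/N^2\to\infty$.

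For the converse we use the Hoeffding decomposition [9], in the manner of Dembo et al. [4]. The functions of the table form an orthogonal sum of spaces $\mathcal H_{a,a'}$. An element of $\mathcal H_{a,a'}$ is the sum, over all sets of $a$ cases and $a'$ controls, of one completely degenerate kernel that is symmetric within each group. This space has dimension $(a+1)(a'+1)$.

Let $\mathcal A$ consist of $\mathcal K$ and $m$ further cases, including participant $1$. Conditioning on $X_{\mathcal A}$ deletes the terms that involve anyone outside $\mathcal A$. It therefore keeps different spaces orthogonal, and multiplies inner products in $\mathcal H_{a,a'}$ by a constant at most $(2m/n)^{a+a'}$.

Expand $h_y(T)$ in an orthonormal basis adapted to these spaces. Each basis element $e$ satisfies
$$\int\frac{\mathbb E[e\,h_y(T)]^2}{f(y)}\,dy=\mathbb E\big[\mathbb E(e\mid Y)^2\big]\le1.$$
There are at most $\binom{j+3}3$ basis elements with $a+a'=j$. Writing $\mathcal I$ for mutual information, we obtain
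$$\mathcal I(X_{\mathcal A};Y)\le\int\frac{\operatorname{Var}\mathbb E[h_y(T)\mid X_{\mathcal A}]}{f(y)}\,dy\le2mI_N+\sum_{j\ge2}\binom{j+3}3\Big(\frac{2m}n\Big)^j\le2mI_N+\frac{Cm^2}{N^2}.$$
Here $2mI_N$ is the exact contribution of $j=1$, and we used $2m/n\le1/2$.

The genotypes are independent, so conditioning on more of them cannot decrease the information between $Y$ and one further genotype. The chain rule then gives
$$m\,\mathcal I(X_1;Y\mid X_{\mathcal K})\le\mathcal I(X_{\mathcal A};Y).$$
The KL divergence between the hypotheses is $M\int\mathcal I(X_1;Y\mid X_{\mathcal K})\,d\nu$, which is therefore at most $M(2\bar I_N+Cm/N^2)$. Since $\bar I_N=O(N^{-5/2})$, Pinsker's inequality completes the proof. ∎

### 5.2 Linked SNPs

Braun et al. [2] stressed that the independence of SNPs matters in Homer-type attacks. Consider a block of a fixed number of SNPs, none associated with the disease and each taking all three values. Now $g$ ranges over the joint genotypes of positive probability, $p$ is their distribution, and $Y$ is the vector of $\chi^2$-statistics, each with independent Laplace noise of fixed scale. The attacker is that of Definition 2.2 and knows $p$. The identity in (1) holds with the same proof.

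**Theorem 5.2.** *The leakage of such a block is $\tilde O(N^{-2})$. Hence the optimal power against $M\le N^{2-\eta}$ independent copies of the block tends to $\alpha$.*

*The exponent in the leakage bound cannot be improved. Let $p^1$ be a strictly positive, non-product distribution for two SNPs, let $p^0$ be the product of its marginals, and let $p^t=(1-t)p^0+tp^1$. Then $\int_0^1I_N(p^t)\,dt\ge cN^{-2}$ for some $c>0$ and all large $N$.*

*Proof.* Condition on joint margins $S$ in $\mathcal E$, and put $u=D/\sqrt N$. Up to negligible probability we may assume $|u|\le\log N$. The Stirling expansion in Lemma 3.4 shows that $u$ has probability proportional to
$$\exp\Big(-\sum_g\frac{u_g^2}{2p_g}\Big)\big(1+\tilde O(N^{-1/2})\big)$$
on a translated lattice of mesh $O(N^{-1/2})$ in the hyperplane $\sum_gu_g=0$. Each statistic equals a fixed quadratic form in $u$, plus $\tilde O(N^{-1/2})$. Since $\log h_y$ is Lipschitz, comparing the sum with the integral gives
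$$\mathbb E[h_y(T)\mid S]\approx\big(1+\tilde O(N^{-1/2})\big)\bar f(y),$$
where $\bar f$ is now the limiting density of the vector $Y$. Thus $f\approx(1+o(1))\bar f$ and $\Delta_g\approx\tilde O(N^{-1/2})\bar f$. The truncation in Lemma 3.5 gives $I_N=\tilde O(N^{-2})$.

For the lower bound, the limiting covariance of the two statistics is twice the sum of the squared canonical correlations of the two genotypes. It is zero under $p^0$ and positive under $p^1$. So the limiting laws of $Y$ differ, and for some bounded continuous function $e$ the expectations $\mathbb E_{p^0}e(Y)$ and $\mathbb E_{p^1}e(Y)$ have different limits. By (1),
$$\frac d{dt}\mathbb E_{p^t}e(Y)=\sqrt N\sum_g\frac{p^1_g-p^0_g}{p^t_g}\,\mathbb E_{p^t}[e(Y)W_g]=O\Big(N\sqrt{I_N(p^t)}\Big).$$
Integrating over $t$ and applying the Cauchy–Schwarz inequality proves the claim. ∎

## 6 Conclusion

Against an attacker who holds only the target's genotype, exact $\chi^2$-statistics are asymptotically as revealing as pooled genotype counts. Rounding or a little noise changes the critical number of independent null SNPs from order $N$ to order $N^{5/2}$, $N^{7/2}$ or $N^4$, depending on the smoothness of the perturbation. Much of this gain is lost once the attacker knows a single other participant. When the attacker knows a constant fraction of them, the critical number returns to order $N$. This measures how much the background knowledge allowed by differential privacy is worth to an attacker of these statistics.

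Our results are asymptotic and assume common variants, a balanced design and a homogeneous population. Rare variants, unbalanced designs and finite-sample constants remain to be studied.
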